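# Conditional coverage of prediction intervals in ultra-high dimensional partially linear varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study prediction intervals for partially linear varying coefficient models with $n$ observations and $q$ active variables among $p\gg n$ linear covariates. An interval is judged by the mean absolute deviation of its coverage from the nominal level, given both the data and the new covariates. First, we construct a spline-based interval with coverage error $O\{n^{-1/2}+(q\log p/n)^{3/4}\}$, which is of smaller order than the usual estimation error. It needs no condition on the linear covariates, and no moments, symmetry or smoothness of the error density. Then, we show that the exponent $3/4$ is optimal. For bounded error densities and coefficient functions of smoothness $r\ne1$, the minimax rate is $n^{-1/2}+(q\log p/n)^{3/4}+n^{-r/(r+1)}$. Finally, under a standard lattice hardness assumption, polynomial-time procedures cannot improve on the exponent $(1+\kappa)/2$ for $\kappa$-Hölder error densities. A computational gap therefore opens at $\kappa=1/2$.

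**Keywords** High dimensionality · Partially linear varying coefficient model · Prediction interval · Conditional coverage · Minimax rate · Computational lower bound

## 1 Introduction

High dimensional regression is often used to predict an outcome for a particular individual, for example from a gene expression profile and a few clinical variables. A prediction interval that is correct on average may then cover far too seldom for some individuals and too often for others. What matters is its coverage given the individual's covariates and the data at hand.

A standard model for such data is the partially linear varying coefficient model

$$Y_i=m_0(W_i)+\varepsilon_i,\qquad m_0(W_i)=x_i^\top\beta_0+z_i^\top\alpha_0(u_i),\qquad i=1,\ldots,n.\tag{1}$$

Here $W_i=(x_i,z_i,u_i)\in\mathbb R^p\times\mathbb R^d\times[0,1]$, the observations are iid, and $\varepsilon_i$ is independent of $W_i$. The vector $\beta_0$ has at most $q$ nonzero entries. Both $p$ and $q$ may grow with $n$, while $d\ge1$ is fixed. Estimation with fixed $p$ was studied by Fan and Huang (2005) and Ahmad et al. (2005). Wang et al. (2019) established the oracle property of a SCAD-penalized spline estimator for $p\gg n$. They left the construction of prediction intervals as an open problem, and conjectured that estimating $m_0$ requires weaker conditions than theirs.

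Without a model, useful intervals with conditional coverage do not exist (Vovk 2012; Lei and Wasserman 2014; Barber et al. 2021). Coverage weighted by a $v$-dimensional class of functions is attainable, with optimal error of order $\sqrt{v/n}$ up to logarithms (Areces et al. 2024; Duchi 2025). Ohn (2026) obtained minimax bounds for highest-density sets in terms of nonparametric estimation rates. For independent, symmetric and unimodal errors, Lei et al. (2018) proved asymptotic conditional coverage. They also showed that estimation error affects the length only to second order when the error density is smooth. These results do not say how accurate conditional coverage can be when little more than independence is known about the errors.

In this paper, we answer that question. Independence alone improves the error from $\sqrt{v/n}$ to $n^{-1/2}+(v/n)^{3/4}$, where $v$ is the complexity of the regression model. We prove this as an oracle inequality valid for every distribution of the data, and we prove a matching lower bound. We also determine what can be achieved in polynomial time. For the linear submodel with standard Gaussian covariates, the optimal exponents of $q\log p/n$ are as follows.

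| Error density | All procedures | Polynomial time, under lattice hardness |
|---|---|---|
| Bounded | $3/4$ | $1/2$ |
| $\kappa$-Hölder, $0<\kappa<1/2$ | $3/4$ | $(1+\kappa)/2$ |
| $\kappa$-Hölder, $1/2\le\kappa\le1$ | $(1+\kappa)/2$ | $(1+\kappa)/2$ |

The exponent $3/4$ comes from a balance. A rough error density makes coverage more sensitive to estimation error, but it also makes that error easier to detect. Our estimator exploits this without estimating the density.

Several ingredients have earlier sources. Shortest residual intervals were used by Olive (2007). Estimation by minimum distance from independence goes back to Manski (1983) and Brown and Wegkamp (2002). The penalized comparison with all competitors follows Baraud et al. (2017), and Compton and Valiant (2025) used interval counts on the Hellinger scale for adaptive location estimation. The localization behind the exponent resembles that of Bahadur (1966). Our reduction uses rejection sampling as in Bruna et al. (2021) and a variant of Gaussian cloning (Brennan et al. 2018). Compton and Schramm (2026) study a different computational threshold, for adaptive estimation of regression coefficients.

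Section 2 presents the method, the oracle inequality and the minimax rates. Section 3 treats computation, and Sect. 4 concludes. The proofs are collected in the Appendix.

## 2 Methodology and asymptotic properties

Fix a level $1-\tau$ with $0<\tau<1/2$. A prediction interval assigns to each covariate value $w$ an interval $\hat C(w)$, possibly unbounded. It is computed from the data $\mathcal D$, in which we include any auxiliary randomization. For an independent observation $(W^*,Y^*)$, define the coverage error

$$\mathrm{CE}(\hat C)=\int\big|\Pr\{Y^*\in\hat C(w)\mid W^*=w,\mathcal D\}-(1-\tau)\big|\,dP_W(w).$$

Within every subpopulation $B$, even one chosen after seeing the data, coverage differs from $1-\tau$ by at most $\mathrm{CE}(\hat C)/P_W(B)$.

Let $\lfloor r\rfloor$, for a smoothness index $r>0$, be the largest integer strictly below $r$. The class $\mathcal H_r(M)$ consists of functions on $[0,1]$ whose derivatives of orders $0,\ldots,\lfloor r\rfloor$ are bounded by $M$, the last being Hölder of order $r-\lfloor r\rfloor$ with constant $M$. Each result states which of the following conditions it uses.

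(C1) $\beta_0$ has at most $q$ nonzero entries, $q\ge1$, and $|z_{il}|\le M$.

(C2) $\alpha_{0l}\in\mathcal H_r(M)$ for $l=1,\ldots,d$.

(C3) The error has a density $f\le M$ with $|f(y)-f(y')|\le M|y-y'|^\kappa$, where $0\le\kappa\le1$.

(C4) $\mathrm E\exp(t\varepsilon_1)\le\exp(Mt^2)$ for all $t$.

(C5) $q\log p\le n$ and $p\ge qn^{c_0}$ for a fixed $c_0>0$.

For $\kappa=0$, (C3) only says that the density is bounded. None of the conditions restricts the distribution of $(x_i,u_i)$ or the size of the nonzero coefficients.

### 2.1 Shortest residual intervals

Let $N$ be the integer part of $n/3$, and let $\hat m$ be computed from the first $2N$ observations. Let $\hat I$ be a shortest closed interval containing at least a fraction $1-\tau$ of the residuals $Y_i-\hat m(W_i)$, $2N<i\le3N$. Define

$$C_{\hat m}(w)=\hat m(w)+\hat I.\tag{2}$$

Write $\|g\|_*^2=\int\min(g^2,1)\,dP_W$. A Taylor argument gives the following benchmark.

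**Proposition 1** *Under model (1) and Condition (C3), there is a constant $c$ depending only on $M$ such that*
$$\mathrm E\{\mathrm{CE}(C_{\hat m})\mid\hat m\}\le c\big(n^{-1/2}+\|\hat m-m_0\|_*^{1+\kappa}\big).$$

For $\kappa=0$ this bound is no better than the estimation error. We now show that a suitable estimator does better without any smoothness.

### 2.2 Minimum dependence estimator

Let $\pi_K(u)$ be the cubic B-spline basis with $K-4$ equally spaced internal knots. For $j=(S,K)$, with $S\subset\{1,\ldots,p\}$ and $4\le K\le n$, let $\mathcal L_j$ be the linear space of functions $x_S^\top\beta+\sum_lz_l\pi_K(u)^\top\gamma_l$. Put

$$v_j=|S|\log(np)+dK\log n,\qquad e_j=6\sqrt{v_j/N}.$$

We compare two probabilities $a,b\in[0,1]$ through

$$D(a,b)=\inf\big\{e>0:\ |\sqrt{a+e}-\sqrt{b+e}|\le e\big\}.$$

For two functions $m,m'$, let $\hat{\mathsf P}_{m,m'}$ and $\hat{\mathsf Q}_{m,m'}$ be the empirical distributions, over $i\le N$, of

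$$\big(Y_i-m(W_i),\,(m-m')(W_i)\big)\quad\text{and}\quad\big(Y_i-m(W_i),\,(m-m')(W_{N+i})\big),$$

respectively. Their population versions $\mathsf P_{m,m'}$ and $\mathsf Q_{m,m'}$ coincide if $Y-m(W)$ is independent of $W$. Let $\mathcal A$ be the class of intersections of two open or closed half-planes in $\mathbb R^2$, and set

$$\hat\rho(m,m')=\sup_{A\in\mathcal A}D\big(\hat{\mathsf P}_{m,m'}A,\ \hat{\mathsf Q}_{m,m'}A\big).$$

The estimator $(\hat\jmath,\hat m)$ minimizes, over $j$ and $m\in\mathcal L_j$,

$$T(j,m)=\sup_{k,\ m'\in\mathcal L_k}\{\hat\rho(m,m')-2e_k\}+2e_j.\tag{3}$$

The minimum is attained because $T$ takes finitely many values.

For a continuous distribution function $F$, define

$$\delta(m,F)=\mathrm E\sup_y\big|\Pr\{Y-m(W)\le y\mid W\}-F(y)\big|,\qquad\Gamma_F(L)=\sup_y\{F(y+L)-F(y)\}.$$

Thus $\delta(m,F)$ measures the departure from a model with regression function $m$ and independent errors with law $F$. In that model, $\Gamma_F(L)$ is the largest coverage that an oracle can obtain with length $L$.

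**Theorem 1** *Let the observations be iid from any distribution, and let $n\ge6$. Let $\hat m$ minimize (3). There is an absolute constant $c$ such that, for every $j$, every $m\in\mathcal L_j$ and every continuous $F$,*

$$\mathrm E\,\mathrm{CE}(C_{\hat m})+\mathrm E\{\Gamma_F(|\hat I|)-(1-\tau)\}_+\le c\big\{\delta(m,F)+(v_j/n)^{3/4}+n^{-1/2}\big\}.$$

The second term on the left controls length: an oracle interval of the same length cannot cover appreciably more often. The term $\delta(m,F)$ accounts for both spline approximation and departures from independence.

**Corollary 1** *Under model (1) and Conditions (C1)–(C3) with $\kappa=0$ and $r>3/2$,*

$$\mathrm E\,\mathrm{CE}(C_{\hat m})\le c\big[n^{-1/2}+\{q\log(np)/n\}^{3/4}\big],$$

*where $c$ depends only on $(d,r,M)$. If $\alpha_0$ is constant, (C3) can be replaced by continuity of the error distribution.*

The procedure does not use $q$, $r$ or $M$. Its conditional coverage is root-$n$ accurate whenever $\{q\log(np)\}^3=O(n)$, although $m_0$ cannot in general be estimated at that rate.

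### 2.3 Minimax rates

Let $\mathcal P(r,\kappa)$ be the class of distributions satisfying (1) and (C1)–(C4). From now on, $M$ exceeds a sufficiently large constant depending on $\tau$. Define

$$R_n(r,\kappa)=\inf_{\hat C}\sup_{\mathcal P(r,\kappa)}\mathrm E\,\mathrm{CE}(\hat C).$$

The infimum is over all prediction intervals, with no constraint on their length.

**Theorem 2** *Under Condition (C5), the following statements hold as $n\to\infty$.*

*(i) For every $r>0$ with $r\neq1$,*
$$R_n(r,0)\asymp n^{-1/2}+\Big(\frac{q\log p}{n}\Big)^{3/4}+n^{-r/(r+1)}.$$
*For $r=1$ the lower bound holds, and the upper bound holds with the last term multiplied by $\log n$.*

*(ii) For $r>1$ and $0\le\kappa\le1$,*
$$R_n(r,\kappa)\asymp n^{-1/2}+\Big(\frac{q\log p}{n}\Big)^{\max\{3/4,\ (1+\kappa)/2\}}.$$

*(iii) If $\hat C(w)$ must be a half-line, the minimax error is at least $c(q\log p/n)^{1/2}$, even with standard normal errors.*

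Hence the nonparametric part costs nothing when $r>1$, and it precludes root-$n$ accuracy when $r<1$. For $r>1$ and $\kappa\le1/2$, root-$n$ accuracy is possible if and only if $q\log p=O(n^{1/3})$. The lower bound with exponent $3/4$ uses standard Gaussian covariates and a known, symmetric, unimodal error density. Knowing that density therefore does not improve the exponent.

## 3 Computation

### 3.1 Implementation

Given $\hat m$, the interval (2) is found by sorting the residuals. By Proposition 1, any estimator with $\|\hat m-m_0\|_*^2=O_P(q\log p/n+n^{-2r/(2r+1)})$ attains the rate in Theorem 2(ii), in probability, when $r>1$ and $\kappa\ge1/2$.

This covers every error density with finite Fisher information $\mathcal I$. Indeed, the Cauchy–Schwarz inequality gives $f\le\mathcal I^{1/2}$ and $|f(y)-f(y')|\le\mathcal I^{3/4}|y-y'|^{1/2}$. For such errors, under the conditions of Wang et al. (2019), the SCAD local minimizer in their Corollary 1 has squared error $o_P(n^{-2/3})$. Inserting it in (2) gives coverage error $O_P(n^{-1/2})$.

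In the linear submodel with standard Gaussian covariates, the Lasso has squared error $O_P(q\log p/n)$ (Bickel et al. 2009). It therefore attains the exponent $(1+\kappa)/2$ for every $\kappa$. For $\kappa<1/2$ the estimator (3) is better, but it involves an exhaustive search.

### 3.2 A computational barrier

The continuous learning with errors problem supplies iid pairs $(a_i,\theta_i)$ with $a_i\sim N(0,I_k)$. In the null case, $\theta_i$ is uniform on $[0,1)$ and independent of $a_i$. In the planted case,

$$\theta_i=a_i^\top s_0+\omega_i\pmod1,\qquad\omega_i\sim N(0,\sigma^2),$$

where the hidden vector $s_0$ is uniform on the sphere of radius $\sqrt k$.

(H) For each fixed $b>0$ and $\sigma=k^{-b}$, no randomized algorithm running in time polynomial in $k$ distinguishes the two cases with error probabilities tending to zero.

Bruna et al. (2021) showed that such an algorithm would yield a polynomial-time quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. As usual, real numbers are handled to polynomially many bits. A procedure is polynomial-time if it computes the endpoints of $\hat C(w)$ from $(\mathcal D,w)$ in time polynomial in $n$.

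**Theorem 3** *Assume (H). Fix $r>0$, $\kappa\in[0,1]$, $a\in(0,1)$ and $\nu>0$. Let $q$ be the integer part of $n^a$, and let $q\le p\le n^{O(1)}$. No polynomial-time procedure satisfies*

$$\sup_{\mathcal P(r,\kappa)}\mathrm E\,\mathrm{CE}(\hat C)\le n^{-\nu}(q/n)^{(1+\kappa)/2}$$

*for all large $n$. This remains true if $\alpha_0=0$, $x_i\sim N(0,I_p)$, and the active set and error density are known.*

For example, take $q\asymp n^{1/3}$ and a bounded error density. The optimal error is $n^{-1/2+o(1)}$, whereas in the Gaussian linear submodel the best polynomial-time error is $n^{-1/3+o(1)}$.

## 4 Conclusion

In model (1), conditional coverage can converge faster than the regression estimate. Independence of the errors gives the exponent $3/4$, and smoothness of their density improves it only beyond Hölder order $1/2$. Under (H), and for standard Gaussian designs, penalized least squares followed by a shortest residual interval has the best polynomial-time exponent for every $\kappa\in[0,1]$.

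Some questions remain. We have not settled the logarithm at $r=1$, or the rate when $r\le1$ and $\kappa>0$. The densities used for Theorem 3 oscillate rapidly, so it is open whether the exponent $3/4$ can be reached efficiently for all unimodal errors. Our lower bounds concern intervals, and unions of intervals may behave differently.

## Appendix: Some lemmas and proofs of main results

The symbols $c,c_1,\ldots$ stand for positive constants that do not depend on $(n,p,q)$. In Lemmas 1–3 and the proof of Theorem 1 they are absolute. We write $F(I)$ for the mass of an interval $I$, and $\phi,\Phi$ for the standard normal density and distribution function.

Since $|\sqrt{a+e}-\sqrt{b+e}|$ is nonincreasing in $e$, the function $D$ satisfies the triangle inequality. Its definition also gives

$$D(a,b)\le\min\big\{|\sqrt a-\sqrt b|,\ (|a-b|/2)^{2/3}\big\},\tag{4}$$

$$D(a,b)\le e\ \Longrightarrow\ |a-b|\le e\big(2\sqrt{a+e}+e\big).\tag{5}$$

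We use the relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1) in the following form. If a class of sets cuts out at most $\Pi$ subsets of any $2N$ points, and $P_N$ is the empirical measure of $N$ iid draws from $P$, then

$$\Pr\Big(\sup_B\big|\sqrt{P_NB}-\sqrt{PB}\big|>t\Big)\le8\Pi\exp(-Nt^2/4).\tag{6}$$

The positivity sets of a linear space of dimension $v$ cut out at most $(2N+1)^v\le n^v$ subsets.

In the upper bounds we may assume $r\le2$, since $\mathcal H_r(M)\subset\mathcal H_2(M)$ for $r>2$. Each function in $\mathcal H_r(M)$ then has a spline approximant with uniform error $cK^{-r}$ (de Boor 2001).

**Lemma 1** *With probability at least $1-1/n$, for all $j,k$, $m\in\mathcal L_j$, $m'\in\mathcal L_k$ and $A\in\mathcal A$,*
$$\big|(\hat{\mathsf P}_{m,m'}A)^{1/2}-(\mathsf P_{m,m'}A)^{1/2}\big|\le e_j+e_k,$$
*and the same holds with $\mathsf Q$ in place of $\mathsf P$.*

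*Proof* Put $d_j=|S|+dK$. For fixed $(j,k)$, each half-plane condition is a sign condition on a function of $(W_i,Y_i,W_{N+i})$. These functions lie in a linear space of dimension at most $2+2d_j+d_k\le3(d_j+d_k)$. Hence $\Pi\le4n^{6(d_j+d_k)}\le4\exp\{6(v_j+v_k)\}$.

Also $N(e_j+e_k)^2/4\ge9(v_j+v_k)$. By (6), the total failure probability is at most $64\{\sum_j\exp(-3v_j)\}^2\le64(4n^{-12})^2\le1/n$. □

In the next two lemmas, $\varepsilon$ has continuous distribution function $F$, and $\Delta,\Delta'$ are iid and independent of $\varepsilon$. Put

$$\Lambda=\sup_y\big|F(y)-\mathrm EF(y+\Delta-\Delta')\big|.\tag{7}$$

The following lemma is the main step of the upper bound.

**Lemma 2** *Let $\mathsf P$ and $\mathsf Q$ be the laws of $(\varepsilon-\Delta,\Delta)$ and $(\varepsilon-\Delta,\Delta')$, and let $\rho=\sup_{A\in\mathcal A}D(\mathsf PA,\mathsf QA)$. Then $\Lambda\le14\rho^{3/2}$.*

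*Proof* Adding a constant to $\Delta$ and $\Delta'$ changes neither $\rho$ nor $\Lambda$, so assume that zero is a median of $\Delta$. Since $\rho\le1$, (5) gives $|\mathsf PA-\mathsf QA|\le4\rho$ on $\mathcal A$.

Fix $y$, and let $\mu_+$ and $\mu_-$ be the expected positive and negative parts of $F(y+\Delta)-F(y)$. Denote points of the plane by $(s,t)$. For the quadrant $A=\{s\le y,\ t>0\}$,

$$\mathsf PA-\mathsf QA=\mu_+-\Pr(\Delta>0)(\mu_+-\mu_-)\ge\mu_+/2.$$

Thus $\mu_+\le8\rho$. The quadrant $\{s\le y,\ t<0\}$ gives $\mu_-\le8\rho$ in the same way.

Now consider the wedges $A_+=\{s\le y<s+t\}$ and $A_-=\{s+t\le y<s\}$. They satisfy $\mathsf PA_\pm=\mu_\pm\le8\rho$. A second use of (5) therefore gives $|\mathsf PA_\pm-\mathsf QA_\pm|\le7\rho^{3/2}$. Finally,

$$1\{s+t\le y\}=1\{s\le y\}-1_{A_+}+1_{A_-}.$$

The left side has expectation $F(y)$ under $\mathsf P$ and $\mathrm EF(y+\Delta-\Delta')$ under $\mathsf Q$. The first term on the right has the same expectation under both laws. □

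**Lemma 3** *Fix $m$ and $F$, put $\delta=\delta(m,F)$, and condition on the first $2N$ observations. Define $\Lambda$ by (7) with $\Delta=(\hat m-m)(W^*)$. The conditional expectations of $\mathrm{CE}(C_{\hat m})$ and $\{\Gamma_F(|\hat I|)-(1-\tau)\}_+$ are at most $c(\delta+\Lambda+n^{-1/2})$.*

*Proof* Let $H$ be the law of $\varepsilon-\Delta$, and let $H_N$ be the empirical law of the calibration residuals. On intervals, the true residual law differs from $H$ by at most $2\delta$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\eta=\sup_I|H_N(I)-H(I)|$ has expectation at most $2\delta+cn^{-1/2}$.

Every open interval $I$ of length $|\hat I|$ has $H_N(I)<1-\tau$. Otherwise the residuals in $I$ would span an admissible interval shorter than $\hat I$. Applying this to the translates $I-\Delta'$ gives

$$F(I)\le\mathrm E_{\Delta'}H(I-\Delta')+2\Lambda\le1-\tau+\eta+2\Lambda.$$

This proves the assertion about $\Gamma_F$.

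It also shows that $g(w)=F\{\hat I+(\hat m-m)(w)\}-(1-\tau)$ is at most $\eta+2\Lambda$ for every $w$. Moreover, $\int g\,dP_W=H(\hat I)-(1-\tau)\ge-\eta$. Since $|g|=2g_+-g$, we get $\int|g|\,dP_W\le3\eta+4\Lambda$. Replacing $F$ by the true conditional law adds at most $2\delta$. □

Let $\mathcal M$ be the set of regression functions allowed by (C1) and (C2). Let $\|\cdot\|_N$ be the empirical $L_2$ norm on $W_1,\ldots,W_N$. Put

$$a_n^2=q\log(np)/n+(\log n/n)^{2r/(2r+1)},\qquad K=4+\lceil(n/\log n)^{1/(2r+1)}\rceil.$$

Let $\tilde m$ be the least squares fit to the first $N$ observations over $\bigcup_{|S|\le q}\mathcal L_{(S,K)}$. The next lemma uses standard arguments. It shows in particular that consistent estimation of $m_0$ needs no eigenvalue or signal strength condition.

**Lemma 4** *Under model (1) and Conditions (C1), (C2) and (C4), with probability at least $1-2/n$,*
$$\|\tilde m-m_0\|_N\le c_1a_n\quad\text{and}\quad\|m-m_0\|_*\le c(\|m-m_0\|_N+a_n)\ \text{ for all }m\in\mathcal M\cup\{\tilde m\}.$$

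*Proof* Let $\bar m$ be a spline approximant of $m_0$, with uniform error at most $ca_n$. The least squares inequality gives

$$\|\tilde m-\bar m\|_N\le2\|\bar m-m_0\|_N+2N^{-1/2}\max_{|S|\le q}\|P_S\varepsilon\|.$$

Here $P_S$ projects onto the spline columns, the active columns and the columns in $S$. Condition (C4) and a $1/2$-net of the unit sphere give $\Pr\{\|P_S\varepsilon\|^2>c(q+dK+t)\}\le e^{-t}$. A union bound over at most $(p+1)^q$ sets proves the first claim.

For the second, replace $m$ and $m_0$ by spline approximants, at a cost of $ca_n$, and let $g$ be their difference. Lemma 1, applied to half-planes, gives $P_W(|g|>t)\le2P_N(|g|>t)+ca_n^2$ for all $t\ge0$. Integrate against $2t\,dt$ on $[0,1]$. □

For $0<h\le J\le1/4$, define $b$ by $2(1-J)\{1-\Phi(b)\}=\tau$. Then $b$ is bounded away from zero and infinity. Let

$$f_J=(1-J)\phi+\frac{J}{2b}1_{[-b,b]},$$

which gives mass $1-\tau$ to $[-b,b]$. Let $f_{J,h}$ be its convolution with the uniform density on $[-h,h]$.

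**Lemma 5** *(a) The density $f_{J,h}$ satisfies (C4), and it satisfies (C3) if $J\le h^\kappa$. The Kullback–Leibler divergence between it and its shift by $t$ is at most $c(t^2+J^2|t|)$.*

*(b) There are constants $c_1,h_0$, depending only on $\tau$, with the following property. Let the error density be $f_{J,h}$ with $h\le h_0$. Suppose that regression functions $m_1,\ldots,m_L$ satisfy $P_W(|m_i-m_j|\le c_1h)\le1/5$ for $i\ne j$. Suppose also that the pairwise divergences of their $n$-sample laws are at most $\frac14\log L-\log2$. Then every prediction interval has $\max_i\mathrm E_i\mathrm{CE}(\hat C)\ge Jh/20$.*

*Proof* (a) Condition (C4) follows from symmetry and Gaussian tails. Condition (C3) follows from

$$|f_{J,h}(y)-f_{J,h}(y')|\le c\min(|y-y'|,1)+cJ\min(|y-y'|/h,1).$$

Convolution does not increase divergence, so it suffices to treat $f_J$, for which $3\phi/4\le f_J\le c\phi$. For $|t|\le1$, bound the divergence by the chi-squared divergence. The Gaussian part contributes at most $ct^2$, and the uniform part at most $cJ^2|t|$. For $|t|>1$, comparison with $\phi$ gives the bound $c+t^2/2$.

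(b) We first claim that, for every interval $I$ and small $\eta$, the set

$$Z=\{t:\ |F_J(I-t)-(1-\tau)|\le\eta\}$$

is covered by two intervals of length $c\eta/J$.

If $I$ is bounded, translate it to $[-\ell,\ell]$. The function $G(t)=F_J(I-t)$ is even and nonincreasing on $[0,\infty)$, so $Z\cap[0,\infty)$ is an interval. Take $t$ in this set.

- The case $\ell-t\le-b$ is impossible, since then $G(t)\le\tau/2$.
- If $\ell+t\le b$, then $I-t\subset[-b,b-2t]$, which forces $t\le c\eta$.
- If $\ell-t\ge b$, then $I-t\supset[-b-2t,b]$, which also forces $t\le c\eta$.
- Otherwise $|\ell-t|<b<\ell+t$, and $-G'(t)=f_J(\ell-t)-f_J(\ell+t)\ge J/(2b)$.

This proves the claim for bounded $I$. For a half-line, the finite endpoint of $I-t$ lies in $(-b,b)$ whenever $t\in Z$, so again $|G'|\ge J/(2b)$. For the empty set and the whole line, $Z$ is empty.

Next, $\sup_y|F_{J,h}(y)-F_J(y)|\le c(h^2+Jh)\le cJh$. Hence the shifts with coverage error at most $Jh$ under $f_{J,h}$ lie in two intervals of length $c_1h$.

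Call $i$ compatible with the realized $\hat C$ if its coverage error under $m_i$ is at most $Jh/10$. Suppose that three indices were compatible. By Markov's inequality, on a set of $P_W$-measure at least $7/10$ all three pointwise errors would be at most $Jh$. On that set, two of the three regression functions would be within $c_1h$ of each other. By assumption this has probability at most $3/5$, a contradiction.

Thus at most two indices are compatible. Estimate the true index by choosing one of them at random. Fano's inequality bounds the average success probability by $1/4$. The true index is therefore compatible with average probability at most $1/2$, which proves (b). □

**Lemma 6** *Let $h$ be sufficiently small, let $h/2\le\lambda\le1$, and let $F$ have density*

$$f(y)=\tfrac12\phi(y)+\tfrac12\phi(y-1)\big[1+\lambda\sin\{2\pi(y-1)/h\}\big].\tag{8}$$

*For any interval $I$, put $g(t)=\{F(I-ht)-(1-\tau)\}/(\lambda h)$. For $0<\eta\le1$, the set $\{|g|\le\eta\}$ has Lebesgue measure at most $c\eta^{1/4}$ in every interval of length one.*

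*Proof* The claim is trivial if $I$ has no interior. Otherwise, let $a_t<b_t$ be the endpoints of $I-ht$, and put

$$A_j=\phi(a_t-j)-\phi(b_t-j),\qquad Z=\phi(a_t-1)e^{2\pi\mathrm i(a_t-1)/h}-\phi(b_t-1)e^{2\pi\mathrm i(b_t-1)/h}.$$

Terms at infinite endpoints are zero. Then $2g'=(A_0+A_1)/\lambda+\operatorname{Im}Z$ and $|A_1|\le|Z|$, so

$$|A_0|+|A_1|\le2|g'|+3|Z|.$$

Each differentiation of a Gaussian factor produces a factor $h$. Hence

$$2g^{(j+1)}=\operatorname{Im}\{(-2\pi\mathrm i)^jZ\}+O(h+h^j/\lambda),\qquad j=1,\ldots,4.$$

It follows that $g'',\ldots,g^{(5)}$ are uniformly bounded, and that $|g'''|+|g^{(4)}|\ge|Z|-ch$.

Where $|g|\le1$, both $[a_t,b_t]$ and its complement have mass at least $\tau/2$ under the fixed weight $\phi(y)+\phi(y-1)\ge f(y)$. Such endpoint pairs form a compact subset of $[-\infty,\infty]^2$. On it, $A_0=0$ requires finite endpoints with sum zero, and $A_1=0$ requires finite endpoints with sum two. Thus $|A_0|+|A_1|\ge c_1$. Consequently $\max(|g'|,|g'''|,|g^{(4)}|)\ge c_2$ wherever $|g|\le1$.

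Divide the unit interval into a bounded number of short pieces. On each piece meeting $\{|g|\le1\}$, one of these three derivatives stays above $c_2/2$ in absolute value. If $|g^{(j)}|\ge c$ on an interval, then $\{|g|\le\eta\}$ has measure at most $c_j(\eta/c)^{1/j}$ there (Carbery et al. 1999). Summing over the pieces completes the proof. □

*Proof of Theorem 1* Fix $j,m,F$ and put $\delta=\delta(m,F)$. Consider the auxiliary model in which $W$ keeps its law and $Y=m(W)+\varepsilon$, with $\varepsilon\sim F$ independent of $W$. Let $\rho^\circ$ be the population version of $\hat\rho$ in this model. Then $\rho^\circ(m,m')=0$ for all $m'$.

Every $A\in\mathcal A$ is convex, so its sections in the response are intervals. The probabilities defining $\rho^\circ$ therefore differ from the true ones by at most $2\delta$. On the event of Lemma 1, (4) and the triangle inequality give

$$|\hat\rho(m_1,m_2)-\rho^\circ(m_1,m_2)|\le2e_k+2e_l+2\delta^{2/3}\qquad(m_1\in\mathcal L_k,\ m_2\in\mathcal L_l).$$

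Hence $T(j,m)\le4e_j+2\delta^{2/3}$. Since $T(\hat\jmath,\hat m)\le T(j,m)$,

$$\rho^\circ(\hat m,m)\le T(\hat\jmath,\hat m)+4e_j+2\delta^{2/3}\le8e_j+4\delta^{2/3}.$$

Lemma 2, with $\Delta=(\hat m-m)(W^*)$, gives $\Lambda\le c(e_j^{3/2}+\delta)$. Now apply Lemma 3. The exceptional event contributes at most $2/n$. □

*Proof of Corollary 1* Let $S$ be the active set, $F$ the error distribution and $K=4+\lceil n^{1/(2r)}\rceil$. A spline approximant $m$ satisfies $\delta(m,F)\le M\,\mathrm E|m-m_0|\le cn^{-1/2}$. Since $r>3/2$, we have $K\log n=O(n^{1/3})$, and Theorem 1 gives the bound. If $\alpha_0$ is constant, take $K=4$ and $m=m_0$, so that $\delta(m,F)=0$. □

*Proof of Proposition 1* Condition (C3) gives $|F(y+t)+F(y-t)-2F(y)|\le\min(M|t|^{1+\kappa},2)$. Take $\Delta=(\hat m-m_0)(W^*)$. Since $\Delta-\Delta'$ is symmetric, Jensen's inequality yields $\Lambda\le c\|\hat m-m_0\|_*^{1+\kappa}$. Apply Lemma 3 with $m=m_0$. □

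*Proof of Theorem 2* By (C5), $\log(np)\asymp\log p\asymp\log(p/q)$.

*Upper bound in (i).* Corollary 1 covers $r>3/2$. The following localized estimator covers all $r$. Let $\zeta$ be the asserted upper rate, which we may assume is at most one. Comparing exponents for $r<1$, $r=1$ and $r>1$ gives $a_n\le c\zeta^{2/3}$.

Let $\mathcal N=\{m\in\mathcal M:\|m-\tilde m\|_N\le c_1a_n\}$. On the event of Lemma 4, $m_0\in\mathcal N$ and $\|m-m_0\|_*\le ca_n$ for all $m\in\mathcal N$. Define

$$\hat U(m,m')=\sup_y\big|(\hat{\mathsf P}_{m,m'}-\hat{\mathsf Q}_{m,m'})\{(s,t):s+t\le y\}\big|,$$

and let $U$ be its population version. Let $\check m$ minimize $\sup_{m'\in\mathcal N}\hat U(m,m')$ over $\mathcal N$, with $\check m=0$ if $\mathcal N$ is empty.

We have $U(m_0,m')=0$ for all $m'$. Also $U(\check m,m_0)$ equals $\Lambda$ in (7) with $\Delta=(\check m-m_0)(W^*)$. Thus $\Lambda\le2\sup_{\mathcal N\times\mathcal N}|\hat U-U|$. By Lemma 3, it suffices to prove that, with probability at least $1-c/n$,

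$$\sup_{y,g}\big|(P_N-P)\big(1\{\varepsilon\le y+g\}-1\{\varepsilon\le y\}\big)\big|\le c\zeta.\tag{9}$$

Here $P_N$ is the empirical law of $(\varepsilon_i,W_i,W_{N+i})$, and $g=(m-m_0)(W)-(m-m')(W')$. The functions $m,m'$ range over the nonrandom set $\{m\in\mathcal M:\|m-m_0\|_*\le ca_n\}$.

Each $g$ is the sum of a linear function of at most $4q$ coordinates and a nonparametric part. The nonparametric parts have uniform $\delta$-nets of log-cardinality at most $c\delta^{-1/r}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Put $\delta_k=2^{-k}\zeta^{2/3}$, and let $k_1$ be the first $k\ge0$ with $\delta_k\le\zeta$. Obtain $g_k$ by replacing the nonparametric part with a nearest point of its $\delta_k$-net. Set $g_{-1}=0$ and $B_k=\{\varepsilon\le y+g_k\}$.

Because $f$ is bounded, $P(B_k\triangle B_{k-1})\le c\delta_k$. For $k=0$ this uses $a_n\le c\delta_0$. The sets $B_k\setminus B_{k-1}$ and $B_{k-1}\setminus B_k$ form a class with $\log\Pi\le cnb_k^2$, where

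$$b_k^2=\{q\log(np)+\delta_k^{-1/r}\}/n.$$

For $k\le k_1$ we have $b_k^2\le c\delta_k$, since $\delta_k\ge\zeta/2$. By (6), with probability at least $1-c/n$, all increments at each level $k\le k_1$ have deviation at most $c\sqrt{\delta_k}\,b_k$. Their sum is at most

$$c\sum_{k=0}^{k_1}\big(\zeta^{2/3}\delta_k^{1/2}+n^{-1/2}\delta_k^{(1-1/r)/2}\big)\le c\zeta.$$

Indeed, the first terms sum to $O(\zeta)$. The second terms sum to $O(n^{-1/2})$ if $r>1$, to $O(n^{-1/2}\log n)$ if $r=1$, and to $O(n^{-1/2}\zeta^{(1-1/r)/2})=O(\zeta)$ if $r<1$.

The same bound holds when the last approximant is replaced by $g_{k_1}\pm\delta_{k_1}$. These two functions bracket $g$, and the corresponding probabilities differ by at most $2M\zeta$. This proves (9).

*Upper bound in (ii).* For $\kappa\le1/2$, use (i). For $\kappa>1/2$, apply Proposition 1 to $\tilde m$ and use Lemma 4. The nonparametric contribution is at most $c(\log n/n)^{3r/(4r+2)}=O(n^{-1/2})$, because $r>1$.

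*Lower bound from the linear part.* Take $x\sim N(0,I_p)$ and $\alpha_0=0$. There are $L$ binary vectors with $q$ ones and pairwise Hamming distance at least $q/2$, where $\log L\ge cq\log(p/q)$ (Massart 2007, Lemma 4.10). Multiply them by $s/\sqrt q$, with $s^2=c_2q\log(p/q)/n$, and use them as coefficient vectors. Differences of the regression functions are centered normal with variance in $[s^2/2,2s^2]$.

Take $h=c_3s$, with $c_3$ small enough for the separation condition of Lemma 5(b). Put $J=h^{\max(\kappa,1/2)}$. By Lemma 5(a), $f_{J,h}$ is admissible and the $n$-sample divergences are at most $cns^2$. For small $c_2$, Lemma 5(b) gives the lower bound

$$Jh/20\asymp(q\log p/n)^{\max\{3/4,(1+\kappa)/2\}}.$$

For (iii), use normal errors. For a half-line, the shifts with coverage error at most $h$ form an interval of length at most $ch$. The argument of Lemma 5(b) then gives a lower bound of order $s$.

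*Lower bound from the nonparametric part.* Take $\beta_0=0$, $z_1$ a random sign and $u$ uniform, with all coefficient functions but the first equal to zero. Put $K=\lceil n^{1/(r+1)}\rceil$ and $s=c_2K^{-r}$. Let $\psi$ be smooth, supported in $(0,1)$, and equal to one on $[0.05,0.95]$. For small $c_2$, the functions

$$\alpha_\sigma(u)=s\sum_{k=1}^K\sigma_k\psi(Ku-k+1),\qquad\sigma\in\{1,\ldots,100\}^K,$$

belong to $\mathcal H_r(M)$.

By Hoeffding's inequality, a random word agrees with a given word in at least $K/10$ places with probability at most $e^{-K/62}$. Greedy selection therefore gives at least $e^{K/62}$ words, any two of which agree in fewer than $K/10$ places. Their regression functions differ by at least $s$ with probability at least $4/5$.

Take $J=1/4$ and $h=c_3s$ with $c_1h<s$. The $n$-sample divergences are at most $cns\le cc_2K$. For small $c_2$, Lemma 5(b) gives the lower bound $cn^{-r/(r+1)}$.

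*The term $n^{-1/2}$.* Take $m_0=0$ and normal errors with standard deviation $1$ or $1+n^{-1/2}$. Suppose that an interval has standard normal mass within a small constant of $1-\tau>1/2$. Its endpoints then have opposite signs and are bounded away from zero, and at least one of them is bounded. Its masses under the two laws differ by at least $cn^{-1/2}$.

For every realization of $\hat C$, the two coverage errors therefore sum to at least $cn^{-1/2}$. The divergence between the two $n$-sample laws is bounded, so Le Cam's two-point inequality completes the proof. □

*Proof of Theorem 3* Suppose that such a procedure exists. Choose an integer $B\ge\max(1/a,15/\nu,30)$ and let $n=k^B$, so that $k\le q$. Take pairs $(a_i,\theta_i)$, $i=0,\ldots,3n$, from the problem in (H) with $\sigma=n^{-2}$. Put

$$h=k^{-1}\sqrt{q/(8n)},\qquad\lambda=h^\kappa\exp(-2\pi^2\sigma^2),\qquad\eta=\lambda hk^{-12}.$$

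*Step 1: a Gaussian hidden vector.* Append $q-k$ independent standard normals to each $a_i$, and apply one uniformly random rotation to all the resulting vectors. This gives iid $x_i\sim N(0,I_q)$. In the planted case, the hidden vector becomes an independent vector $s_1$, uniform on the sphere of radius $\sqrt k$ in $\mathbb R^q$.

Draw $s_2\sim N(0,(k^2-k)I_q/q)$ and add $x_i^\top s_2$ to $\theta_i$ modulo one. A null instance remains null, and a planted one now has hidden vector $s=s_1+s_2$.

Writing $s_1=\sqrt k\,g/\|g\|$ with $g\sim N(0,I_q)$ gives $\mathrm E\|s_1-\sqrt{k/q}\,g\|\le\sqrt{2k/q}$. After convolution with the law of $s_2$, the law of $s$ is within $O(k^{-1/2})$ of $N(0,k^2I_q/q)$ in total variation. We may thus assume that $hs\sim N(0,I_q/(8n))$.

*Step 2: regression data.* Let $X$ have rows $x_1^\top,\ldots,x_{3n}^\top$. Answer "null" if its operator norm exceeds $2\sqrt n$, which has probability $o(1)$ because $q=o(n)$. Otherwise draw independently

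$$\bar\beta\sim N\big(0,I_q/(8n)\big),\qquad\chi\sim N\big(0,I_{3n}-XX^\top/(4n)\big).$$

In the planted case, define $\beta_0=\bar\beta+hs$ and $\xi=X(\bar\beta-hs)+\chi$. Given $X$, these vectors are independent, with laws $N(0,I_q/(4n))$ and $N(0,I_{3n})$. Without knowing $s$, we can compute

$$2x_i^\top\bar\beta+\chi_i=x_i^\top\beta_0+\xi_i,\qquad\psi_i=(x_i^\top\bar\beta+\chi_i)/h-\theta_i\equiv\xi_i/h-\omega_i\pmod1.$$

Draw independent fair bits $\ell_i$, and set $Y_i=2x_i^\top\bar\beta+\chi_i+\ell_i$. Retain observation $i$ with probability $\{1+\ell_ih^\kappa\sin(2\pi\psi_i)\}/2$. Answer "null" if fewer than $n$ observations are retained. In the planted case the retention probability is $1/2$, so this has probability $o(1)$.

Up to total variation $o(1)$, the first $n$ retained pairs are, given $\beta_0$, an iid regression sample with standard Gaussian covariates. Their errors $\xi_i+\ell_i$ are independent of the covariates and have density (8). After subtraction of its known mean, this error law satisfies (C4). It satisfies (C3) because $\lambda\le h^\kappa$.

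*Step 3: the test.* Generate the other $p-q$ covariates and $(z,u)$ independently. Run the procedure on the centered responses, with $x_0$ as the test point, and add the error mean back to its output. Call the resulting interval $I$, and put $G(t)=F(I-x_0^\top\bar\beta-ht)$, where $F$ has density (8). Answer "planted" if

$$|G(\theta_0+j)-(1-\tau)|\le\eta\quad\text{for some integer }|j|\le k^2.$$

All these steps take polynomial time.

In the null case, $\theta_0$ is uniform and independent of $G$. By Lemma 6, the probability of answering "planted" is at most $ck^2(k^{-12})^{1/4}=c/k$.

In the planted case, $G(x_0^\top s)$ is the true conditional coverage. The assumed risk bound and Markov's inequality give

$$\Pr\big\{|G(x_0^\top s)-(1-\tau)|>\eta/4\big\}\le cn^{-\nu}k^{14}+o(1)=o(1).$$

With probability $1-o(1)$, we have $\theta_0+j=x_0^\top s+\omega_0$ for some $|j|\le k^2$. The function $G$ is $h$-Lipschitz. Also $h|\omega_0|\le\eta/4$ with probability $1-o(1)$, because $\eta/h\ge c/n$ and $\sigma=n^{-2}$. The test therefore answers "planted" with probability $1-o(1)$. This contradicts (H). □
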